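# Clipped Action Policy Gradient without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions are clipped before execution, conditioning the score on the executed action reduces the variance of policy gradient estimates. The conditional score has a closed form for independent action coordinates, but correlated policies lead to high-dimensional orthant integrals. We propose reflected action policy gradient (RAPG), an exactly unbiased estimator for Gaussian policies with arbitrary covariance. In dimension $d$, it achieves a $1-\varepsilon$ share of the largest possible variance reduction, for every value function and every parameter direction, in $O(d^3+d^2/\varepsilon)$ expected operations. This bound does not depend on the mean, the covariance, or the action bounds. A polynomial-time refinement comes within a factor $1+\varepsilon$ of the optimal second moment in the Fisher norm. We also prove that computing the exact optimum is #P-hard.

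## 1 Introduction

Policy gradient methods for continuous control often draw an action from a Gaussian distribution and clip it to a box. Fujita & Maeda (2018) showed that the conventional estimator then has avoidable variance. Their clipped action policy gradient (CAPG) is unbiased, has a closed form, and lowers the variance of each element of the gradient. Their theorem assumes that the action coordinates are independent given the state. This excludes policies that explore with correlated noise, such as those of Chiappa et al. (2023).

The strongest extension we know is the marginal policy gradient (MPG) of Eisenach et al. (2019). It allows dependent coordinates and gives an exact formula for the variance reduction. However, it requires the score of the distribution of the clipped action. For a correlated Gaussian this is a ratio of orthant integrals, and their result provides no algorithm for it.

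In this study, we remove the independence assumption while keeping the estimator efficiently computable. We prove three results.

- For every Gaussian policy, a $1-\varepsilon$ share of the optimal variance reduction is attainable without bias in $O(d^3+d^2/\varepsilon)$ expected operations (Theorem 3.4). For $\varepsilon\ge1/d$, this is the order of one Cholesky factorization of the covariance.
- The optimal second moment in the Fisher norm is attainable up to a factor $1+\varepsilon$ in $O(d^6/\varepsilon)$ expected operations, even when it is exponentially smaller than that of the conventional estimator (Theorem 3.7).
- Evaluating MPG itself is #P-hard (Theorem 4.1).

## 2 Preliminaries

We fix a state $s$ and omit it from the notation. The agent draws $u\in\mathbb R^d$ from a policy $\pi_\theta$, and the environment executes $a=\mathrm{clip}(u,\alpha,\beta)$, where $\alpha_i<\beta_i$. The score is $\psi(u)=\nabla_\theta\log\pi_\theta(u)$. By the policy gradient theorem (Sutton et al., 1999), the state contributes $\mathbb E[f(a)\psi(u)]$ to the gradient, where $f=Q^{\pi_\theta}(s,\cdot)$.

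Throughout, $f$ is an arbitrary bounded measurable function of $a$. Except in Section 3.4, the policy is $\mathcal N(\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ differentiable in $\theta$. We write $\mathbb V$ for the covariance matrix, $\preceq$ for the positive semidefinite order, and $|\cdot|$ for the Euclidean or Frobenius norm. The standard normal density and distribution function are $\varphi$ and $\Phi$.

A *score estimator* is a square-integrable vector $\hat\psi$ computed from $u$, the policy, and independent random numbers, without access to $f$. It is *unbiased* if $\mathbb E[f\hat\psi]=\mathbb E[f\psi]$ for all $f$. Define
$$\bar\psi=\mathbb E[\psi\mid a].$$
This is the score used by MPG, and by CAPG when the coordinates are independent.

By the definition of conditional expectation, $\hat\psi$ is unbiased if and only if $\mathbb E[\hat\psi\mid a]=\bar\psi$. The law of total variance then gives
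$$\mathbb V[f\hat\psi]=\mathbb V[f\bar\psi]+\mathbb E\big[f^2\,\mathbb V[\hat\psi\mid a]\big].\tag{1}$$
For $\hat\psi=\psi$, the trace of (1) is the variance formula of Eisenach et al. (2019). Equation (1) also shows that no unbiased score estimator improves on $\bar\psi$. Our aim is therefore to make $\mathbb V[\hat\psi\mid a]$ small at low cost.

Arithmetic operations, comparisons, elementary functions, $\Phi$, and scalar uniform or normal draws each have unit cost. Expected costs average over both $u$ and the random numbers. We do not count the one forward and one backward pass through the policy network, which the conventional estimator also needs.

## 3 Reflected Action Policy Gradient

The agent already holds one exact sample from the conditional distribution of $u$ given $a$, namely $u$ itself. Averaging $\psi$ along a Markov chain that starts at $u$ and preserves this distribution introduces no bias. We need a chain that decorrelates quickly and is cheap to run for every $\mu$ and $\Sigma$.

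### 3.1 Correlated actions

Let $S$ be the set of clipped coordinates, $F$ its complement, and $k=|S|$. If $k=0$, we return $\psi(u)$. Otherwise, put
$$b=\mu_S+\Sigma_{SF}\Sigma_{FF}^{-1}(a_F-\mu_F),\qquad C=\Sigma_{SS}-\Sigma_{SF}\Sigma_{FF}^{-1}\Sigma_{FS}=LL^\top,$$
and write $u_S=b+Lz$. For $i\in S$, let $\sigma_i=1$ if $a_i=\beta_i$ and $\sigma_i=-1$ if $a_i=\alpha_i$. Given $a$, the distribution $\nu$ of $z$ is $\mathcal N(0,I_k)$ conditioned on
$$K=\{z:n_i\cdot z>-c_i\text{ for all }i\in S\},\qquad n_i=\frac{\sigma_iL^\top e_i}{\sqrt{C_{ii}}},\qquad c_i=\frac{\sigma_i(b_i-a_i)}{\sqrt{C_{ii}}}.$$
The unit vectors $n_i$ form a basis of $\mathbb R^k$. We denote the density of $\nu$ by $\rho$.

We use the exact Hamiltonian motion of Pakman & Paninski (2014), with exponential durations as in Bou-Rabee & Sanz-Serna (2017). One *flight* draws $v\sim\mathcal N(0,I_k)$ and an independent exponential time $\tau$ of mean one. It then follows
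$$\dot z=v,\qquad\dot v=-z$$
for time $\tau$, replacing $v$ by $v-2(n_i\cdot v)n_i$ whenever $z$ reaches facet $i$ of $K$. Let $u^{(1)}=u$, and obtain $u^{(j+1)}$ from $u^{(j)}$ by one flight with $u_F$ held fixed. RAPG is the estimator $f(a)\hat\psi_m$, where
$$\hat\psi_m=\frac1m\sum_{j=1}^m\psi(u^{(j)}).$$
Every $u^{(j)}$ clips to $a$, so no further interaction with the environment is needed.

The first lemma records classical properties of billiard motion in our setting. All lemmas are proved in the appendix.

**Lemma 3.1.** *Let $\omega=\nu\otimes\mathcal N(0,I_k)$. For $\omega$-almost every $(z,v)$, the motion is defined for all real times, with finitely many reflections in bounded intervals. It preserves $\omega$. Started from $\omega$, its expected number of reflections in time $\tau$ is $\tau\varphi(0)\int_{\partial K}\rho\,dS$.*

The chain decorrelates at the same rate however thin $K$ is and however far it lies from the origin.

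**Lemma 3.2.** *The transition operator $P$ of one flight is self-adjoint on $L^2(\nu)$. Every $g\in L^2(\nu)$ with mean zero satisfies*
$$0\le\langle g,Pg\rangle\le\tfrac23\|g\|^2.$$

For a particular $K$, the number of reflections can be arbitrarily large. However, $K$ is generated by the policy, and the facets of all possible sets $K$ lie on just $2d$ hyperplanes of the action space. This gives a uniform bound on average.

**Lemma 3.3.** *For all $\mu,\Sigma,\alpha,\beta$, the expected number of reflections in each flight of RAPG is less than $d/3$.*

These lemmas yield our main result.

**Theorem 3.4.** *Let $m\ge2$ and $\varepsilon=\min\{5/6,\,5/m\}$. For every Gaussian policy, $\hat\psi=\hat\psi_m$ is unbiased and has expected cost $O(d^3+md^2)$. For every $f$,*
$$\mathbb V[f\bar\psi]\preceq\mathbb V[f\hat\psi]\preceq(1-\varepsilon)\,\mathbb V[f\bar\psi]+\varepsilon\,\mathbb V[f\psi].\tag{2}$$

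*Proof.* Given $a$, the chain is stationary by Lemma 3.1, so $\mathbb E[\hat\psi_m\mid a]=\bar\psi$. For a fixed vector $x$, put $g=x\cdot(\psi-\bar\psi)$. By Lemma 3.2, the conditional covariance of $g(u^{(j)})$ and $g(u^{(l)})$ is
$$\langle g,P^{|j-l|}g\rangle\le(2/3)^{|j-l|}\|g\|^2.$$
The sum of $(2/3)^{|j-l|}$ over $1\le j,l\le m$ is at most $5m$. It is also at most $m+\frac23m(m-1)\le\frac56m^2$. Since $x$ is arbitrary,
$$\mathbb V[\hat\psi_m\mid a]\preceq\varepsilon\,\mathbb V[\psi\mid a].\tag{3}$$
Applying (1) to $\hat\psi_m$ and to $\psi$ proves (2). The cost follows from Lemma 3.3 and the operation count in Section 3.3. ∎

Thus a single flight already achieves one sixth of the optimal reduction. In particular, RAPG is strictly better than the conventional estimator in every parameter direction in which MPG is.

### 3.2 Saturated actions

If the mean lies far beyond a vertex of the box, almost every action clips to that vertex. The optimal variance can then be exponentially smaller than the term $\varepsilon\mathbb V[f\psi]$ in (2). We now obtain a guarantee relative to the optimum itself.

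With $Z=\Sigma^{-1/2}(u-\mu)$, define the standardized score
$$\xi=\big(Z,\ (ZZ^\top-I)/\sqrt2\big),\qquad\bar\xi=\mathbb E[\xi\mid a].$$
On the space of pairs consisting of a vector and a symmetric matrix, $\xi$ has mean zero and identity covariance. By the chain rule, $\psi=J\xi$ for a deterministic linear map $J$, and the Fisher matrix is $JJ^\top$.

In this subsection, suppose that the derivative of $\theta\mapsto(\mu,\Sigma)$ is onto. Then $J$ is injective, and the Fisher norm $\|y\|_*^2=y^\top(JJ^\top)^+y$ satisfies $\|Jx\|_*=|x|$. For other parameterizations, the result applies to the gradient with respect to $(\mu,\Sigma)$ before backpropagation.

Let $c=\min_{i\in S}c_i$. We call $a$ *saturated* if $k=d$ and $\Phi(-c)\le1/(400d)$. For all other actions, the conditional variance is at most polynomially larger than $|\bar\xi|^2$.

**Lemma 3.5.** *If $a$ is not saturated, then $\operatorname{tr}\mathbb V[\xi\mid a]\le M_d|\bar\xi|^2$, where $M_d=(d+1)^2\big(1+(1600d)^2\big)$.*

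For a saturated action, we sample the boundary of $K$ instead of its interior. After a rotation we may take $Z=z$. Draw $y\sim\mathcal N(0,I_d)$, project it onto each bounding hyperplane by $y^{(i)}=y-(n_i\cdot y+c_i)n_i$, and put
$$W=\sum_{i=1}^d\varphi(c_i)\,\mathbf 1\{y^{(i)}\in\overline K\}\left(n_i,\ \frac{n_iy^{(i)\top}+y^{(i)}n_i^\top}{2\sqrt2}\right).$$
Independently, let $G$ be the number of standard normal vectors drawn until one lands in $K$.

**Lemma 3.6.** *If $a$ is saturated, then, conditionally on $a$,*
$$\mathbb E[GW]=\bar\xi,\qquad\mathbb E|GW|^2\le4d^4|\bar\xi|^2,\qquad|\bar\xi|^2I\preceq\mathbb V[\xi\mid a].$$

Together, the two cases give a single estimator with both guarantees.

**Theorem 3.7.** *For every $\varepsilon\in(0,1]$, there is an unbiased score estimator $\hat\psi$ with expected cost $O(d^6/\varepsilon)$ that satisfies (2) and*
$$\mathbb E\|f\hat\psi\|_*^2\le(1+\varepsilon)\,\mathbb E\|f\psi'\|_*^2$$
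*for every $f$ and every unbiased score estimator $\psi'$.*

*Proof.* If $a$ is not saturated, let $\hat\xi$ be the RAPG average of $\xi$ with $m=\lceil5M_d/\varepsilon\rceil$. If $a$ is saturated, let $\hat\xi$ be the average of $\lceil4d^4/\varepsilon\rceil$ independent copies of $GW$. In both cases,
$$\mathbb E[\hat\xi\mid a]=\bar\xi,\qquad\operatorname{tr}\mathbb V[\hat\xi\mid a]\le\varepsilon|\bar\xi|^2,\qquad\mathbb V[\hat\xi\mid a]\preceq\varepsilon\,\mathbb V[\xi\mid a].$$
The first case follows from (3), applied to $\xi$, and Lemma 3.5. The second follows from Lemma 3.6, because $A\preceq(\operatorname{tr}A)I$ for $A\succeq0$.

Put $\hat\psi=J\hat\xi$. The first and third relations give unbiasedness and (2). The first and second give $\mathbb E\|f\hat\psi\|_*^2\le(1+\varepsilon)\mathbb E\|f\bar\psi\|_*^2$. By (1), $\mathbb E\|f\bar\psi\|_*^2\le\mathbb E\|f\psi'\|_*^2$. Each of the $O(d^4/\varepsilon)$ samples has expected cost $O(d^2)$, as shown next. ∎

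### 3.3 Implementation

Computing $b$, $C$, and $L$ costs $O(d^3)$. Flights are conveniently run in the original coordinates $x=u_S$, where the velocity is drawn from $\mathcal N(0,C)$ at cost $O(d^2)$. Between reflections,
$$x(t)=b+(x(0)-b)\cos t+v(0)\sin t.$$
The next reflection is found by solving the $k$ scalar equations $x_i(t)=a_i$. It changes the velocity by
$$v\leftarrow v-2(v_i/C_{ii})\,Ce_i.$$
Each reflection therefore costs $O(d)$, and a flight has expected cost $O(d^2)$ by Lemma 3.3. Because $\psi$ is affine in $(u,uu^\top)$, it suffices to accumulate these two quantities and backpropagate once.

For saturated actions, we precompute the products $n_i\cdot n_j$. All $d$ membership tests in $W$ then cost $O(d^2)$ in total. The matrix part of $W$ is a matrix of rank at most two plus a linear combination of the $n_in_i^\top$. We accumulate the coefficients of this combination and expand it once, at cost $O(d^3)$. Each trial for $G$ costs $O(d^2)$, and a union bound gives $\mathbb EG\le400/399$.

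### 3.4 Extensions

The proof of (2) used no property of $\psi$ beyond square integrability. It therefore covers policies with a Gaussian copula. These have $u_i=\Pi_i^{-1}(\Phi(y_i))$, where $y\sim\mathcal N(0,R)$ for a nonsingular correlation matrix $R$, and the $\Pi_i$ are absolutely continuous distribution functions with $\Pi_i(\alpha_i)<\Pi_i(\beta_i)$. Clipping $u$ is equivalent to clipping $y$ at $\Phi^{-1}(\Pi_i(\alpha_i))$ and $\Phi^{-1}(\Pi_i(\beta_i))$, so we run the flights on $y$. Theorem 3.4 holds with the additional cost of converting between $u$ and $y$ and evaluating $\psi$ at $m$ points. The independent setting of Fujita & Maeda (2018) corresponds to $R=I$.

The guarantee also holds for whole trajectories. Let $A_1,\dots,A_H$ be bounded functions of the states and executed actions of an episode, such as returns or advantage estimates, and suppose each $\psi_t$ is square integrable. Given these states and actions, the $u_t$ are independent, and each has its conditional distribution given $(s_t,a_t)$. With independent flights at each step,
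$$\mathbb V\Big[\sum_tA_t\hat\psi_t\Big]=\mathbb V\Big[\sum_tA_t\bar\psi_t\Big]+\sum_t\mathbb E\big[A_t^2\,\mathbb V[\hat\psi_t\mid s_t,a_t]\big].$$
The same identity holds for $\psi_t$. Hence (3) gives (2) for these sums.

## 4 Hardness of the Exact Estimator

We now show why we approximate $\bar\psi$. We use the theorem of Brightwell & Winkler (1991) that counting the linear extensions of a finite partial order is #P-complete. The hard action in our reduction occurs with constant probability, so averaging the cost over actions does not avoid the difficulty.

**Theorem 4.1.** *Let $\mu=0$, let the box be $[-1,0]^d$, and let $\theta$ be one coordinate of the mean.*

1. *Given a rational $\Sigma\succ0$ and an integer $N$ in unary, computing $\bar\psi$ at $a=0$ to within $2^{-N}$ is #P-hard, even when $\Pr(a=0)\ge1/3$.*
2. *Suppose an unbiased score estimator satisfies (2) at expected cost polynomial in $d$ and $\log(1/\varepsilon)$. Then linear extensions can be counted, with success probability at least $2/3$, in expected polynomial time in the same model of computation.*

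*Proof.* Take a partial order on $\{1,\dots,n\}$ with $r\ge1$ relations $e=(i\prec j)$ and $\Lambda$ linear extensions. Put $\eta=1/(100\,r\,n!)$. With independent standard normal variables $w_0,\dots,w_n$ and $\zeta_e$, define
$$u_0=w_0,\qquad u_e=w_0+\eta D_e,\qquad D_e=w_j-w_i+\eta\zeta_e.$$
The covariance of $u$ is positive definite and rational, with polynomial bit length. Let $\theta$ shift the mean of $u_0$. Put $p=\Pr(u\ge0)$ and $q=\Pr(D_e\ge0\text{ for all }e)$. Differentiating
$$\int_{-\theta}^\infty\varphi(w)\Pr(w+\eta D_e\ge0\text{ for all }e)\,dw$$
at $\theta=0$ gives $\bar\psi(0)=\varphi(0)q/p$.

Bounding normal densities by their maxima, we obtain
$$0\le\tfrac12-p\le\sum_e\Pr(0\le w_0<-\eta D_e)\le r\eta\varphi(0)^2\sqrt{2+\eta^2}\le r\eta/3,$$
$$|q-\Lambda/n!|\le\sum_e\Pr(|w_j-w_i|\le\eta|\zeta_e|)\le r\eta/2.$$
Thus $p\ge1/3$ and $1\le1/(2p)\le1+r\eta$. It follows that
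$$\left|\frac{n!\,\bar\psi(0)}{2\varphi(0)}-\Lambda\right|\le\tfrac32r\eta\,n!<0.02.$$
An approximation of $\bar\psi(0)$ to within $1/(10\,n!)$ therefore determines $\Lambda$, which proves the first claim.

For the second, take $f=\mathbf 1\{a=0\}$ in (1) and (2). This gives $\mathbb V[\hat\psi\mid a=0]\le3\varepsilon\,\mathbb E\psi^2=3\varepsilon(\Sigma^{-1})_{00}$. Writing $u=A(w,\zeta)$, we have
$$(\Sigma^{-1})_{00}=\min\{|x|^2:Ax=e_0\}\le1+r\eta^{-4},$$
as the choice $w_0=1$, $w_1=\dots=w_n=0$, $\zeta_e=-\eta^{-2}$ shows. A polynomial value of $\log(1/\varepsilon)$ thus makes the conditional variance at most $(100\,n!)^{-2}$.

Draw $u$ until $a=0$, and then run the estimator. Its conditional expected cost is at most three times its unconditional one. By Chebyshev's inequality, its output determines $\Lambda$ with probability at least $0.99$. ∎

## 5 Related Work

CAPG and MPG are instances of Rao–Blackwellization. Paulus et al. (2021) approximated this operation by conditional sampling for discrete variables, where exact sampling is easy. In econometrics, the method of simulated scores (Hajivassiliou & McFadden, 1998) estimates the same conditional score as ours. The latent vector is unobserved there, so a Markov chain has no exact starting sample. Lee et al. (2026) obtain unbiased scores by accept–reject sampling, supplemented by exponential tilting. In our setting, plain accept–reject needs at least $2^d$ proposals on average, since each vertex contributes its probability times the reciprocal of that probability.

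Polynomial mixing bounds for truncated Gaussians are known. For example, the Dikin walk of Jiang & Chen (2024) needs $\widetilde O(d^2)$ iterations on an orthant from a warm start, each involving matrix computations.

The closest results to Lemma 3.2 are those of Eberle & Lörler (2024), who proved dimension-free relaxation bounds for randomized Hamiltonian dynamics reflected in smooth convex domains. Liu et al. (2026) extended that analysis to related dynamics in nonsmooth convex bodies. Our use of a vector field with prescribed divergence follows this line of work, and a similar dual certificate appears in Kook & Vempala (2026). Lemma 3.2 supplies a direct proof, with a small explicit constant, for the discrete chain on an unbounded cone. Lemma 3.3 turns it into a cost bound that is uniform over policies.

Boundary formulas for truncated normal moments go back to Tallis (1961). Treating one facet at a time is in the spirit of the union estimator of Karp & Luby (1983). De et al. (2023) showed that convex truncation is visible in the first two moments. Lemma 3.5 rests on a one-dimensional version of this principle, and the trace bound in Lemma 3.6 is their inradius bound for convex influence, specialized to polyhedra.

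## 6 Discussion

The variance reduction of CAPG can be obtained for correlated policies, up to any fixed share, at the cost of a matrix factorization. By (1), no unbiased score estimator has lower variance than MPG. By Theorem 4.1, evaluating MPG is #P-hard. RAPG approaches this optimum in polynomial time without bias.

Our results are theoretical, and we have run no experiments. The costs are expectations in exact arithmetic. Optimality is among score estimators, so it does not limit methods that use further information, such as a critic. Theorem 3.7 concerns second moments, and we have not optimized its exponent or constants. Algorithms that need likelihood ratios of clipped actions, and action sets other than boxes, require further work.

## Appendix

Let $\gamma$ denote the standard Gaussian measure and $\varphi_k$ its density on $\mathbb R^k$. We use four published facts. In (F1) and (F2), $\nu$ is $\gamma$ conditioned on an open convex set, which may be the whole space.

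- **(F1)** $\mathbb V_\nu[g]\le\mathbb E_\nu|\nabla g|^2$ for locally Lipschitz $g\in L^2(\nu)$ (Brascamp & Lieb, 1976).
- **(F2)** If $z\sim\nu$ and $|n|=1$, then $n\cdot z$ has the law of $T(Y)$, where $Y\sim\mathcal N(0,1)$ and $T$ is nondecreasing and $1$-Lipschitz. Indeed, its density is $\varphi$ times a log-concave function (Prékopa, 1973), so the contraction theorem of Caffarelli (2000) applies.
- **(F3)** A convex polyhedron $K$ with nonempty interior satisfies $\int_{\partial K}\varphi_k\,dS\ge\varphi(\Phi^{-1}(\gamma(K)))$ (Borell, 1975).
- **(F4)** A polynomial $q$ of degree at most two satisfies $\mathbb E_\gamma q^4\le81(\mathbb E_\gamma q^2)^2$ (Nelson, 1973).

### Proof of Lemma 3.1

We follow the usual construction of billiard flows (Cornfeld et al., 1982). The free motion $R_t$ is a rotation of $\mathbb R^{2k}$ with period $2\pi$, and it preserves the standard Gaussian measure. Call a free orbit *exceptional* if it meets two bounding hyperplanes at once, or meets hyperplane $i$ with $n_i\cdot v=0$. The exceptional orbits lie in finitely many smooth images of $\mathbb R^{2k-1}$, so they form a null set.

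Let $\Gamma$ be the set of pairs $(z,v)$ with $z$ in the relative interior of some facet $i$ and $n_i\cdot v>0$. Equip it with the measure
$$d\kappa=(n_i\cdot v)\rho(z)\varphi_k(v)\,dS\,dv,\qquad\kappa(\Gamma)=\varphi(0)\int_{\partial K}\rho\,dS<\infty.$$
For $y\in\Gamma$, let $\ell(y)\in(0,2\pi]$ be the first return time to $\partial K$.

The map $(y,t)\mapsto R_ty$ is injective on $\{0<t<\ell(y)\}$ and has Jacobian $n_i\cdot v$. It therefore carries $\kappa\otimes dt$ to the restriction of $\omega$ to its image. This image consists of the points of $K\times\mathbb R^k$ whose free orbits meet $\partial K$. On the remaining points, the motion is $R_t$, which preserves $\omega$ and has no reflections. The same parameterization shows that the exceptional points of $\Gamma$ are $\kappa$-null.

Parameterizing the segments backward from their endpoints shows that $y\mapsto R_{\ell(y)}y$ carries $\kappa$ to the analogous measure on incoming pairs, with weight $|n_i\cdot v|$. Reflection carries that measure back to $\kappa$. Hence the map $T$ from one reflection to the next is defined almost everywhere, is invertible, and preserves $\kappa$.

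By Poincaré recurrence, $\sum_{j\ge0}\ell(T^jy)$ and $\sum_{j\ge0}\ell(T^{-j}y)$ diverge for almost every $y$. The motion is thus defined for all times. It is the suspension flow over $T$ with roof $\ell$, which preserves $\kappa\otimes dt$.

Finally, a reflection at time $t\in(0,\tau]$ with outgoing state $y$ determines the initial state by running the motion backward. This map from $\Gamma\times(0,\tau]$ is piecewise measure preserving, and it covers each initial state once per reflection. The expected number of reflections is therefore $\tau\kappa(\Gamma)$. ∎

### Proof of Lemma 3.2

Norms and inner products are those of $L^2(\omega)$ unless indicated otherwise. We regard $L^2(\nu)$ as the subspace of functions of $z$ alone.

**Step 1: a dual bound.** Composition with the flow defines a unitary group $U_t$ on $L^2(\omega)$. It is strongly continuous because almost every trajectory is continuous at $t=0$ and bounded continuous functions are dense. Let $B$ be its skew-adjoint generator.

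Changing $v$ to $-v$ reverses time and fixes $L^2(\nu)$. Hence, for $g,g'\in L^2(\nu)$,
$$\langle g',Pg\rangle=\int_0^\infty e^{-t}\Big\langle g',\frac{U_t+U_{-t}}2g\Big\rangle\,dt=\langle g',(I-B^2)^{-1}g\rangle.$$
Thus $P$ is self-adjoint and nonnegative.

Put $y=(I-B^2)^{-1}g$. Then $\langle g,(I-P)g\rangle=\|By\|^2+\|B^2y\|^2$. For $h\in\operatorname{Dom}B$, we have $\langle g,Bh\rangle=-\langle By,h\rangle-\langle B^2y,Bh\rangle$. Cauchy–Schwarz gives
$$\langle g,Bh\rangle^2\le\langle g,(I-P)g\rangle\,\big(\|h\|^2+\|Bh\|^2\big).\tag{4}$$

**Step 2: a vector field.** Let $g$ have mean zero. We construct a field $w$ on $K$, with weak Jacobian $Dw$, such that
$$\|w\|^2+\|Dw\|^2\le\|g\|^2,\qquad\int w\cdot\nabla\zeta\,d\nu=\int g\zeta\,d\nu\quad\text{for all }\zeta\in C_c^\infty(\mathbb R^k).\tag{5}$$

Choose a smooth convex function $\chi$ that vanishes on $(-\infty,0]$ and is positive elsewhere. On $\mathbb R^k$, define
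$$H_j(z)=\tfrac12|z|^2+j\sum_i\chi(-c_i-n_i\cdot z),\qquad\mathcal L_j=\Delta-\nabla H_j\cdot\nabla.$$
Let $\nu_j$ be the probability measure with density proportional to $e^{-H_j}$. Then $\nabla^2H_j\succeq I$ and $p_j:=\nu_j(K)\to1$. On $K$, we have $\nu_j=p_j\nu$. Extended by zero, $g$ has mean zero under every $\nu_j$.

The space $\mathcal L_jC_c^\infty$ is dense among the mean-zero functions in $L^2(\nu_j)$. To recall the standard argument, a function $r$ orthogonal to it is smooth and satisfies $\mathcal L_jr=0$, by elliptic regularity. Hence $\int|\nabla(\zeta r)|^2d\nu_j=\int r^2|\nabla\zeta|^2d\nu_j$ for every cutoff $\zeta$. Letting $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$ shows that $r$ is constant.

Choose $q_j\in C_c^\infty$ with $\|\mathcal L_jq_j+g\|_{L^2(\nu_j)}\le1/j$. Integration by parts gives Bochner's identity,
$$\int(\mathcal L_jq_j)^2d\nu_j=\int\big(|\nabla^2q_j|^2+\nabla q_j^\top\nabla^2H_j\nabla q_j\big)\,d\nu_j.$$
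Consequently,
$$\int\big(|\nabla q_j|^2+|\nabla^2q_j|^2\big)\,d\nu_j\le(\|g\|+1/j)^2.$$
A subsequence of the restrictions $\nabla q_j|_K$ converges weakly in $H^1(\nu)$ to a field $w$ satisfying the inequality in (5).

For a test function $\zeta$,
$$\int\nabla q_j\cdot\nabla\zeta\,d\nu_j=-\int\zeta\,\mathcal L_jq_j\,d\nu_j\longrightarrow\int g\zeta\,d\nu.$$
The part of the left side outside $K$ is $O(\sqrt{1-p_j})$ by Cauchy–Schwarz. This proves (5).

Taking $\zeta$ supported in $K$ gives $g=z\cdot w-\operatorname{div}w$. Green's formula for general $\zeta$ then shows that $n_i\cdot w$ has zero trace on facet $i$.

**Step 3: a test function.** Put $h(z,v)=v\cdot w(z)$. We claim that $h\in\operatorname{Dom}B$ and
$$Bh=v^\top(Dw)v-z\cdot w.\tag{6}$$

First consider a smooth, compactly supported field with $n_i\cdot w=0$ on each facet $i$. Reflections leave $h$ unchanged, and between reflections its time derivative is the right side of (6). Integrating along trajectories proves the claim for such fields.

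Next consider an $H^1$ field with bounded support and the same zero traces. In the coordinates $x_i=n_i\cdot z+c_i$, the set $K$ is the positive orthant. Extend each component $n_i\cdot w$ oddly in $x_i$ and evenly in the other coordinates. The extension lies in $H^1(\mathbb R^k)$ because the trace vanishes. Mollifying with a kernel that is even in each coordinate gives fields of the first kind. They converge in $H^1$ and have uniformly bounded supports. Since $B$ is closed, (6) passes to the limit.

Finally, take the field from Step 2. For it, the right side of (6) equals
$$-g+\big(v^\top(Dw)v-\operatorname{tr}Dw\big),\tag{7}$$
which lies in $L^2(\omega)$. Replacing $w$ by $\zeta w$, for a cutoff $\zeta$, multiplies the right side of (6) by $\zeta$ and adds $(v\cdot\nabla\zeta)h$. Let $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$. Closedness of $B$ proves the claim.

**Step 4: the gap.** Given $z$, the bracket in (7) has mean zero and variance at most $2|Dw|^2$. Therefore $\langle g,Bh\rangle=-\|g\|^2$, and (5) gives
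$$\|h\|^2+\|Bh\|^2\le\|w\|^2+\|g\|^2+2\|Dw\|^2\le3\|g\|^2.$$
Substituting in (4) yields $\langle g,(I-P)g\rangle\ge\|g\|^2/3$. ∎

### Proof of Lemma 3.3

For $i\in S$, let $\lambda_i(a)$ be the integral of the conditional density of $u_S$ given $a$ over the facet $\{u_i=a_i\}$. Since $u_i=b_i+\sigma_i\sqrt{C_{ii}}\,n_i\cdot z$,
$$\int_{\text{facet }i}\rho\,dS=\sqrt{C_{ii}}\,\lambda_i(a)\le\sqrt{\Sigma_{ii}}\,\lambda_i(a).$$

Fix a clipping pattern $(S,\sigma)$ with $\sigma_i=1$. The joint density of this pattern and $a_F$ is exactly the normalizing constant of the conditional density of $u_S$. It cancels when we average $\lambda_i(a)$. The pattern thus contributes the integral of $\pi_\theta$ over the part of $\{u_i=\beta_i\}$ where the other coordinates follow that pattern.

These parts partition the hyperplane up to a null set. Hence $\mathbb E[\mathbf 1\{a_i=\beta_i\}\lambda_i(a)]$ is the marginal density of $u_i$ at $\beta_i$, which is at most $\varphi(0)/\sqrt{\Sigma_{ii}}$. The same holds at $\alpha_i$. Summing over the $2d$ bounds gives
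$$\mathbb E\int_{\partial K}\rho\,dS\le2d\,\varphi(0).$$
Given $a$, each flight starts from $\omega$ and has mean duration one. By Lemma 3.1, its expected number of reflections is at most $2d\varphi(0)^2<d/3$. ∎

### Proof of Lemma 3.5

All expectations involving $\xi$, $Z$, or $z$ are conditional on $a$. Rotations of $Z$ act isometrically on $\xi$, so we may take $Z=(\Sigma_{FF}^{-1/2}(a_F-\mu_F),\,z)$. Put $N=|\bar\xi|$.

By (F1), $\mathbb E|Z|^2\le N^2+d$. For $l\in S$, we have $|\partial\xi/\partial z_l|^2=1+|Z|^2+z_l^2$. Applying (F1) to each coordinate of $\xi$ gives
$$\operatorname{tr}\mathbb V[\xi\mid a]\le d+(d+1)\,\mathbb E|Z|^2\le(d+1)^2(1+N^2).$$
It remains to prove $N\ge1/(1600d)$.

If $k<d$, some coordinate $Z_1$ is determined by $a$. Then $N^2\ge Z_1^2+(Z_1^2-1)^2/2\ge1/2$.

Suppose $k=d$. Choose $i$ with $c_i=c$, and put $X=n_i\cdot z$ and $r=\max(c,0)$. Then $X\ge-r$. Because $a$ is not saturated, $\Phi(-r)\ge1/(400d)$.

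Write $X=T(Y)$ as in (F2). The function $D(y)=y-T(y)$ is nondecreasing and satisfies $D(y)\le y+r$. Put $\Delta=\mathbb ED'(Y)$. By (F1), $\mathbb V[X]\le\mathbb ET'(Y)^2\le\mathbb ET'(Y)=1-\Delta$. Hence
$$\Delta\le(\mathbb EX)^2-(\mathbb EX^2-1)\le N^2+\sqrt2N.\tag{8}$$
Since $\Phi(-|y|)\le\varphi(y)/(2\varphi(0))$,
$$\mathbb E|D(Y)-D(0)|=\int D'(y)\Phi(-|y|)\,dy\le\frac{\Delta}{2\varphi(0)}.$$
Together with $|\mathbb ED(Y)|=|\mathbb EX|\le N$, this gives $\varphi(0)|D(0)|\le\varphi(0)N+\Delta/2$.

Gaussian integration by parts gives $\Delta=\mathbb E[Y(D(Y)-D(0))]$, and the integrand is nonnegative. Keeping only the event $Y<-r$, we find
$$\Delta\ge\mathbb E\big[Y(Y+r-D(0))\mathbf 1\{Y<-r\}\big]=\Phi(-r)+D(0)\varphi(r)\ge\Phi(-r)-\varphi(0)N-\Delta/2.$$
If $N\le1/2$, this and (8) yield $\Phi(-r)\le\frac32(N^2+\sqrt2N)+\varphi(0)N\le4N$. If $N>1/2$, the required bound is immediate. ∎

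### Proof of Lemma 3.6

Put $p=\gamma(K)$ and $\delta=1-p$. Saturation gives $c>2$ and $\Phi(-c)\le\delta\le1/400$. Let $K_i$ denote facet $i$.

**The mean.** The divergence theorem gives
$$\int_Kz\,\varphi_d\,dz=\sum_i\int_{K_i}n_i\,\varphi_d\,dS,\qquad\int_K(zz^\top-I)\,\varphi_d\,dz=\sum_i\int_{K_i}n_iz^\top\varphi_d\,dS.$$
The second sum is symmetric, so its terms may be symmetrized. On hyperplane $i$, the measure $\varphi_d\,dS$ is $\varphi(c_i)$ times the law of $y^{(i)}$. Hence $\mathbb EW=p\bar\xi$. Since $\mathbb EG=1/p$, independence gives $\mathbb E[GW]=\bar\xi$.

**The second moment.** We have $\mathbb E|y^{(i)}|^2=d-1+c_i^2$. The $i$-th term of $W$ therefore has $L^2$ norm at most
$$\varphi(c_i)\sqrt{(d+1+c_i^2)/2}\le\sqrt d\,c_i\varphi(c_i)\le\sqrt d\,c\varphi(c),$$
because $x\varphi(x)$ decreases for $x\ge1$. Thus $\mathbb E|W|^2\le d^3c^2\varphi(c)^2$.

The matrix part of $\mathbb EW$ has trace $-2^{-1/2}\sum_ic_i\int_{K_i}\varphi_d\,dS$. Using (F3) and $\Phi(-c)\le\delta\le1/2$, we obtain
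$$|\mathbb EW|\ge\frac{c}{\sqrt{2d}}\int_{\partial K}\varphi_d\,dS\ge\frac{c\,\varphi(c)}{\sqrt{2d}}.$$
Hence $\mathbb E|W|^2\le2d^4p^2|\bar\xi|^2$. As $\mathbb EG^2\le2/p^2$, it follows that $\mathbb E|GW|^2\le4d^4|\bar\xi|^2$.

**The covariance.** The coordinates of $\xi$ in an orthonormal basis are orthonormal in $L^2(\gamma)$, and $\bar\xi=\mathbb E_\gamma[\xi(\mathbf 1_K/p-1)]$. Bessel's inequality gives $|\bar\xi|^2\le\delta/p\le1/399$.

For a unit vector $x$, the polynomial $q=x\cdot(\xi-\bar\xi)$ has degree at most two and satisfies $\mathbb E_\gamma q^2\ge1$. By Cauchy–Schwarz and (F4),
$$\mathbb E_\gamma[q^2\mathbf 1_{K^c}]\le9\sqrt\delta\,\mathbb E_\gamma q^2\le0.45\,\mathbb E_\gamma q^2.$$
Therefore $x^\top\mathbb V[\xi\mid a]\,x=\mathbb E_\gamma[q^2\mathbf 1_K]/p\ge0.55\ge|\bar\xi|^2$. ∎
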